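# When does Mallows' criterion p-hack? Sharp conditions for inference after covariate selection in randomized experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent proposal for randomized experiments selects covariates by a Mallows criterion and then reports the leave-one-out adjusted estimate with its usual confidence interval. We ask which families of candidate covariate lists can be searched in this way. We assume Bernoulli assignment, bounded outcomes and residuals, and leverages of order $k/n$, where the number of covariates $k$ satisfies $k\log n=o(n)$. Among families of at most $M$ lists that include the full list, the interval is uniformly asymptotically valid if and only if $k\log M=o(n)$. Its worst-case coverage tends to zero if $k\log M/n\to\infty$. For every fixed family that omits the union of its lists, uniform validity fails. When the candidates are single covariates, there are distributions under which the criterion selects, with limiting probability arbitrarily close to one, the largest of $M$ nearly independent t-statistics.

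## 1. Introduction

Regression adjustment improves the precision of randomized experiments without requiring a correct model (Lin, 2013). With many covariates it acquires a bias (Lei and Ding, 2021), which leave-one-out fitting removes (Aronow and Middleton, 2013; Wu and Gagnon-Bartsch, 2018). For one prespecified list of covariates, normal approximations for this and related estimators are available well beyond $k=\sqrt n$ (Chiang, Matsushita and Otsu, 2025; Lu, Yang and Wang, 2025; Zhao et al., 2024).

The paper that prompted this work, which we call the source paper, selects the list by a Mallows criterion and supplies a higher-order standard error. Its Corollary 1 asserts that the resulting t-test controls size uniformly, with nested or non-nested candidates. This is plausible, because the criterion measures fit within each arm and never looks at the estimated effect. The proof, however, applies a theorem for a fixed list to the selected one. That leaves open how the answer depends on the family being searched.

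The general theory of post-selection inference does not settle the matter. The failures in Leeb and Pötscher (2005) arise from omitted variable bias, whereas here every candidate is centered at the same effect. Simultaneous intervals (Berk et al., 2013) protect against all selection rules, but do not say whether a particular rule needs the protection. Van Lancker, Díaz and Vansteelandt (2024) give sufficient conditions for data-driven adjustment in trials. Stensrud (2026) illustrates undercoverage from choosing the smallest standard error, through an effect that fades as the sample grows. Closest to our Section 4, Hoshino and Nakano (2026) show that choosing a control group by fit can distort coverage in difference-in-differences. To our knowledge, no necessary and sufficient condition is known for Mallows selection in experiments.

This paper makes two contributions. First, when the full list is a candidate, we show that the worst-case displacement of the t-statistic is governed by $\sqrt{k\log M/n}$. Under our boundedness conditions, nested lists can be searched if $k\log n=o(n)$, and all subsets if $k=o(\sqrt n)$. The source paper requires at least $k^3\log k=o(n)$. A factor $\sqrt{\log M}$ is the familiar cost of adversarial selection (Russo and Zou, 2016). We show that Mallows' criterion itself can incur it. Second, we show that a fixed family gives uniformly valid inference if and only if it contains the union of its lists. Thus the assertion of Corollary 1 is false in general, but adding one candidate to a fixed family restores it for the two-arm criterion.

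Section 2 describes the procedure. Section 3 treats families that contain the full list, and Section 4 those that do not. Proofs are in the appendix.

## 2. Setup and estimator

Let $Y_i(0),Y_i(1)$ be potential outcomes, $T_i$ the treatment indicator, $Y_i=Y_i(T_i)$, and $Z_i=(1,X_i')'$. The target is $\tau=E[Y(1)-Y(0)]$. Write $\pi_1=\pi=P(T=1)$ and $\pi_0=1-\pi$, and let $n_t$ be the size of arm $t$.

A *list* $p$ is a subset of the covariates, and every regression includes an intercept. The researcher fixes a family $\mathcal P$ of at most $M$ lists. We discard covariates that appear in no list, so the *full list* $\bar p$ is the union of the candidates. It need not be a candidate itself.

Let $\hat f^{(i)}_{t,p}$ be the least squares fit on list $p$ in arm $t$, computed without unit $i$, and put $H_i=T_i/\pi-(1-T_i)/(1-\pi)$. The cross-fitted estimator is

$$
\hat\tau(p)=\frac1n\sum_{i=1}^nH_i\big\{Y_i-(1-\pi)\hat f^{(i)}_{1,p}(X_i)-\pi\hat f^{(i)}_{0,p}(X_i)\big\}.
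$$

Let $P_{ij}(p)$ be the entries of the full-sample hat matrix of list $p$. Put $\tilde e_i=Y_i-\hat f^{(i)}_{T_i,p}(X_i)$ and $\hat g^{(i)}=\hat f^{(i)}_{1,p}-\hat f^{(i)}_{0,p}$. The HC-CF variance estimator of the source paper can be written as

$$
\hat\sigma^2(p)=\frac1n\sum_i\hat L_i^2+\frac1n\sum_{i\ne j}P_{ij}(p)^2v_iv_j,
$$

where

$$
\hat L_i=H_i\tilde e_i+\hat g^{(i)}(X_i)-\frac1n\sum_j\hat g^{(i)}(X_j),\qquad
v_i=\Big\{\frac{(1-\pi)T_i}{\pi^2}-\frac{\pi(1-T_i)}{(1-\pi)^2}\Big\}\tilde e_i .
$$

Let $\mathrm{RSS}_t(p)$ be the residual sum of squares in arm $t$, and let $\hat e_i$ be the within-arm residual from the full list. The criterion that the source paper proposes for $\tau$, with each arm normalized by its own size, is

$$
\hat S(p)=\sum_{t=0,1}\Big\{\frac{\mathrm{RSS}_t(p)}{n_t}+\frac{2n}{n_t^2}\sum_{i:T_i=t}\hat e_i^2P_{ii}(p)\Big\},\qquad \hat p\in\arg\min_{p\in\mathcal P}\hat S(p).\tag{1}
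$$

Write $\mathcal T(p)=\sqrt n\{\hat\tau(p)-\tau\}/\hat\sigma(p)$. The nominal $1-a$ interval covers $\tau$ when $|\mathcal T(\hat p)|\le z_{a/2}$, where $a\in(0,1)$. Quantities that are undefined on events of vanishing probability may be set arbitrarily.

## 3. Families that contain the full list

Let $f_t(X)$ be the population projection of $Y(t)$ on $Z$. Define

$$
V(t)=Y(t)-f_t(X),\qquad L_i=H_iV_i(T_i)+f_1(X_i)-f_0(X_i)-\tau,\qquad\sigma_L^2=E[L_i^2].
$$

The distribution, the family, $k$ and $M\le2^k$ may depend on $n$. The constants $\pi\in(0,1)$ and $C_0$ do not.

**Assumption.**

1. The units are iid, and $T$ is independent of $(Y(0),Y(1),X)$.
2. $X$ has dimension at most $k$, and $\Sigma=E[ZZ']$ is nonsingular. Almost surely, for $t=0,1$,
$$Z'\Sigma^{-1}Z\le C_0k,\qquad |Y(t)|\le C_0,\qquad |V(t)|\le C_0,\qquad \mathrm{Var}(Y(t)\mid X)\ge1/C_0 .$$

As in the source paper, the linear model may be misspecified. Our bounds on outcomes and residuals are stronger than its moment conditions on the errors. They concern only the full list.

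The first result applies to any selection rule whose fit is close to that of the full list.

**Theorem 1.** *Suppose Assumptions 1–2 hold and $k\log n/n\to0$. Let $\check p$ be any random element of $\mathcal P$ such that*

$$
\sum_t\{\mathrm{RSS}_t(\check p)-\mathrm{RSS}_t(\bar p)\}=O_p(\delta_n),\qquad k+\log n\le\delta_n=o(n).\tag{2}
$$

*(i) For any $M$, $\hat\sigma^2(\check p)-\sigma_L^2\to_p0$.*

*(ii) If $k\log M/n\to0$, then*

$$
\sqrt n\{\hat\tau(\check p)-\tau\}=\frac1{\sqrt n}\sum_{i=1}^nL_i+O_p\bigg(\sqrt{\frac{\delta_n\log(nM)}{n}}\bigg).
$$

If $\bar p\in\mathcal P$, the Mallows rule satisfies (2) with $\delta_n=k+\log n$, because the fit it gives up cannot exceed the penalty of the full list. The resulting condition for validity cannot be improved.

**Theorem 2.** *Let $C_0\ge3$, $2\le M\le2^k$ and $k\log n/n\to0$. Consider distributions satisfying Assumptions 1–2, and families of at most $M$ lists that contain the full list.*

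*(i) If $k\log M/n\to0$, then $\mathcal T(\hat p)\to_dN(0,1)$ along every sequence of such distributions and families.*

*(ii) If $\liminf k\log M/n>0$, there is such a sequence for which $\mathcal T(p_n)\to_dN(0,1)$ for every nonrandom $p_n\in\mathcal P$, but*

$$
\mathcal T(\hat p)=\mathcal T(\bar p)-\{c_n+o_p(1)\}\sqrt{\frac{k\log M}{n}},
$$

*where the positive constants $c_n$ are bounded away from zero and infinity.*

*Hence the worst-case coverage tends to $1-a$ if and only if $k\log M/n\to0$. It tends to zero if $k\log M/n\to\infty$.*

A nested family has $M\le k+1$, so it needs no condition beyond $k\log n=o(n)$. For $M=2^k$ the threshold is $k\asymp\sqrt n$. This is where the bias of ordinary regression adjustment first matters, so an exhaustive search can restore a bias of the order that cross-fitting was designed to remove.

The reason is that unit $i$ is left out of the coefficients but not out of the selection. Under misspecification, the error in an estimated slope is correlated with the imbalance in that covariate. Cross-fitting subtracts the unconditional mean of their product, whereas the criterion keeps the slopes that happen to be large. What remains is a boundary term of the same form as the search degrees of freedom of Tibshirani (2015).

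The example in Part (ii) retains stratum indicators in every list and selects among groups of within-stratum slopes. When each slope is selected separately and $\pi=0.2$, formula (10) below gives a displacement of about $k/(3\sqrt n)$ standard errors. The example omits a quadratic term, as do the simulations of the source paper. We do not determine the threshold within correctly specified models.

## 4. Families that omit the full list

Now fix $k$ and $\mathcal P$. Without the full list, the best-fitting candidates can have different influence functions. As in Vuong (1989), the choice among them is then driven by fluctuations of order $n^{-1/2}$, and these can be correlated with the estimates. Below, $N_0,N_1,\dots,N_k$ are independent standard normal variables.

**Theorem 3.** *Fix $\pi\in(0,1)$ and $k\ge2$. The distributions below have bounded covariates and satisfy Assumptions 1–2 for some $C_0$ that does not depend on $n$.*

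*(i) If $\bar p\notin\mathcal P$, then for every $a\in(0,1)$ there is a sequence of distributions along which the coverage converges to a limit below $1-a$.*

*(ii) Let $\mathcal P=\{\{1\},\dots,\{k\}\}$ and $\epsilon>0$. There is a fixed distribution with $\tau=0$ such that*

$$
\lim_{n\to\infty}P\Big\{\mathcal T(\hat p)=\max_{p\in\mathcal P}\mathcal T(p)\Big\}\ge1-\epsilon,
$$

*and the limit law of $\mathcal T(\hat p)$ is within Kolmogorov distance $\epsilon$ of that of $\max_{1\le j\le k}N_j$.*

*(iii) For the same family and any $\epsilon>0$, there is a fixed distribution with $Y(1)=Y(0)$ and a correctly specified homoskedastic linear model in $X$, such that the limit law of $\mathcal T(\hat p)$ is within Kolmogorov distance $\epsilon$ of that of*

$$
\rho\max_{1\le j\le k}N_j+\sqrt{1-\rho^2}\,N_0,\qquad\rho=|1-2\pi|.
$$

*If only the treated-arm term of (1) is used, the same holds with $\rho=\sqrt{1-\pi}$.*

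Part (i) and Theorem 2(i) characterize the safe fixed families as those that contain the union of their lists. In particular, a family formed by capping the number of selected covariates at $s$, with $1\le s<k$, is not safe.

The family in Part (ii) is of the kind used in adaptive pre-specification (Balzer et al., 2016), although with a different criterion. As $\epsilon\to0$, the limiting size of a one-sided level-$\alpha$ test approaches $1-(1-\alpha)^k$. By the union bound, no selection rule, however deliberate, can exceed $k\alpha$. The limiting coverage of a 95% interval approaches $0.975^k-0.025^k$, which is 78% for ten candidates and 8% for one hundred. These are limits in constructed examples, not estimates of typical behavior.

Part (iii) shows that neither misspecification nor a treatment effect is needed when $\pi\neq1/2$. Corollary 1 of the source paper is stated for the treated-arm criterion. Our example meets its assumptions and contradicts its claim of uniform size control, display (41) there, for every $\pi$ once $k$ is large.

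## Appendix A. Mathematical appendix

**Notation.** Unless stated otherwise, $c,C>0$ depend only on $(\pi,C_0)$, and $|\cdot|$ is the Euclidean norm. For a function $F$ of independent Bernoulli variables $T_l$, put $D_lF=F|_{T_l=1}-F|_{T_l=0}$ and $DF=(D_lF)_l$. We use two published inequalities, for $q\ge2$:

$$
\|F-EF\|_q\le C\sqrt q\,\big\||DF|\big\|_q ,\tag{3}
$$

$$
\|F\|_q\le EF+C\lambda\sqrt q\quad\text{if }F\ge0\text{ is convex and }\lambda\text{-Lipschitz on the unit cube.}\tag{4}
$$

The first follows from Boucheron et al. (2005, Theorem 2), and the second from Boucheron, Lugosi and Massart (2013, Theorem 6.10).

Put $z_i=\Sigma^{-1/2}Z_i/\sqrt n$, so that $|z_i|^2\le\kappa:=C_0k/n$. Split the indices into two fixed halves. Let $\mathcal E$ be the event that $\sum_iz_iz_i'\preceq2\,\mathrm{Id}$ and that the sum of $z_iz_i'$ over each arm within each half is $\succeq c\,\mathrm{Id}$. For small $c$, the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives $P(\mathcal E^c)\le Cke^{-c/\kappa}\to0$.

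We consider the treated arm. The control arm is handled by replacing $(T,\pi)$ with $(1-T,1-\pi)$. Write $U_i=T_i/\pi-1$ and $V_i=V_i(1)$. Let $c_p$ be the $L^2$ distance from $f_1$ to the span of the intercept and list $p$. The list corresponds to a subspace, and $z_{pi}$ denotes the projection of $z_i$ on that subspace, in orthonormal coordinates.

For a set $S$ of units, define

$$
G_S=\sum_{i\in S}z_{pi}z_{pi}',\qquad K_S(i,j)=z_{pi}'G_S^{-1}z_{pj}.
$$

Let $e_S(i)$ be $Y_i(1)$ minus its least squares prediction from $S$. We write $S+l$ and $S-l$ for $S\cup\{l\}$ and $S\setminus\{l\}$. Let $h_S(\cdot)$ stand for either $e_S(\cdot)$ or $K_S(\cdot,j)$. For $l\notin S$, the Sherman–Morrison formula gives

$$
h_{S+l}(i)=h_S(i)-K_{S+l}(i,l)h_S(l),\qquad h_{S+l}(l)=\frac{h_S(l)}{1+K_S(l,l)}.\tag{5}
$$

From now on $S$ is the treated set and $I$ is one of the halves. Vectors indexed by units are restricted to $I$. Define

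$$
F_h=\sum_{i\in I}U_ih_{S-i}(i),\qquad W_l=\sum_{i\in I-l}U_iK_{S-i+l}(i,l),\qquad r_i=e_{S-i}(i)-V_i,\qquad R_p=\sum_{i\in I}U_ir_i,
$$

$$
\Gamma=\Big|\sum_{i=1}^nT_iz_iV_i\Big|+\Big|\sum_{i\in I}U_iz_i\Big|,\qquad\Gamma_p=\Gamma+\sqrt n\,c_p+\sqrt k .
$$

Since $E[ZV(1)]=0$, we have $E\Gamma^2\le Ck$.

Let $\mathcal E_I\supset\mathcal E$ be the event that $\sum_iz_iz_i'\preceq2\,\mathrm{Id}$ and $\sum_{i\notin I}T_iz_iz_i'\succeq c\,\mathrm{Id}$. It does not involve the assignments in $I$. On this event, for every list and every set $S'$ that contains the treated units outside $I$,

$$
\|G_{S'}^{-1}\|\le C,\qquad|K_{S'}(i,j)|\le C\kappa,\qquad\sum_{i=1}^nK_{S'}(i,j)^2\le C\kappa.\tag{6}
$$

**Lemma 1.** *Suppose Assumption 2 holds and $\kappa\le1$. On $\mathcal E_I$, for every list and every value of $(T_i)_{i\in I}$:*

*(i) $|e_S-V|+|r|+\kappa|e_S|+|W|\le C\Gamma_p$.*

*(ii) For $l\in I$, $D_lF_h=h_{S-l}(l)(\pi^{-1}-W_l)-\chi_l$, where $|\chi|\le C\kappa|h_S|$.*

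*Proof.* (i) Write $f_1(X_i)=z_i'\beta$, and let $\beta_p$ be the projection of $\beta$ on the subspace of the list. Then $|\beta-\beta_p|=\sqrt n\,c_p$. The fitted coefficient differs from $\beta_p$ by

$$G_S^{-1}\sum_{i\in S}z_{pi}\{V_i+z_i'(\beta-\beta_p)\},$$

whose norm is at most $C\Gamma_p$. Hence $|e_S-V|\le C\Gamma_p$. Since $\kappa|V|\le C\kappa\sqrt n\le C\sqrt k$, we also have $\kappa|e_S|\le C\Gamma_p$. By (5), $|e_{S-i}(i)-e_S(i)|\le C\kappa|e_S(i)|$, which bounds $|r|$.

For $W$, put $a_i=1+T_iK_{S-i}(i,i)=1+O(\kappa)$. For $i\neq l$, (5) gives

$$
K_{S-i+l}(i,l)=\frac{a_iK_S(i,l)}{1+(1-T_l)K_{S-i}(l,l)},\qquad K_{S-i}(l,l)=K_S(l,l)+O\big(K_S(i,l)^2\big).
$$

Summing over $i$ and using (6),

$$
W_l=\frac{z_{pl}'G_S^{-1}\sum_{i\in I}a_iU_iz_{pi}}{1+(1-T_l)K_S(l,l)}+O(\kappa).
$$

Therefore $|W|\le C\big(|\sum_{i\in I}U_iz_i|+\kappa\sqrt n\big)\le C\Gamma_p$.

(ii) The term $i=l$ of $F_h$ contributes $h_{S-l}(l)/\pi$ to $D_lF_h$. By (5), a term $i\ne l$ contributes $-U_iK_{S-i+l}(i,l)h_{S-i-l}(l)$, and

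$$h_{S-i-l}(l)=h_{S-l}(l)+T_iK_{S-l}(l,i)h_{S-i-l}(i).$$

This proves the identity, with

$$
\chi_l=\sum_{i\in I-l}U_iT_iK_{S-i+l}(i,l)K_{S-l}(l,i)h_{S-i-l}(i).
$$

By (5), inserting or deleting $i$ or $l$ changes $K(i,l)$ by a bounded factor, and $|h_{S-i-l}(i)|\le C(|h_S(i)|+|h_S(l)|)$. Thus

$$|\chi_l|\le C\sum_{i\in I}K_S(i,l)^2\big(|h_S(i)|+|h_S(l)|\big).$$

The symmetric matrix with entries $K_S(i,l)^2$ has row sums at most $C\kappa$, so its operator norm is at most $C\kappa$. □

**Lemma 2.** *Suppose Assumptions 1–2 hold. Let $E_I$ and $\|\cdot\|_{I,q}$ integrate over $(T_i)_{i\in I}$ only, holding all covariates, potential outcomes and other assignments fixed. On $\mathcal E_I$, for $\max(2,\log n)\le q\le c/\kappa$ and every list,*

$$
\|R_p\|_{I,q}\le C\sqrt q\,\big(E_I\Gamma+\sqrt q+\sqrt n\,c_p+\sqrt k\big).
$$

*Proof.* Since $h_{S-i}(i)$ does not depend on $T_i$, we have $E_IF_h=E_IR_p=0$. Put $W^*=\max_{l\in I}|W_l|$.

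First take $h=K(\cdot,j)$ with $j\in I$. Lemma 1(ii), (5) and (6) give $|DF_h|\le C\sqrt\kappa(1+W^*)$. The variable $W_j$ does not depend on $T_j$, and it equals $F_h+O(\kappa)$ when $T_j=1$. By (3) applied with exponent $2q$,

$$
\|W^*\|_{I,2q}\le n^{1/(2q)}\max_j\|W_j\|_{I,2q}\le C\sqrt{q\kappa}\,\big(1+\|W^*\|_{I,2q}\big).
$$

The norms are finite because there are finitely many assignments. Hence $\|W^*\|_{I,2q}\le1$ when $q\kappa$ is small enough.

Next take $h=e$. Since $R_p=F_e-\sum_{i\in I}U_iV_i$, Lemma 1(ii) gives

$$D_lR_p=r_l/\pi-(V_l+r_l)W_l-\chi_l.$$

As $V_l$ is bounded, Lemma 1(i) yields $|DR_p|\le C(1+W^*)\Gamma_p$. By (3) and Hölder's inequality, $\|R_p\|_{I,q}\le C\sqrt q\,\|\Gamma_p\|_{I,2q}$. On $\mathcal E_I$, $\Gamma$ is a convex $C$-Lipschitz function of $(T_i)_{i\in I}$, so (4) completes the proof. □

### A.1. Proof of Theorem 1

Let $\hat f_p$ be the treated-arm fit using all treated units. On $\mathcal E$,

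$$
\mathrm{RSS}_1(p)-\mathrm{RSS}_1(\bar p)=\sum_{i\in S}\{\hat f_p(X_i)-\hat f_{\bar p}(X_i)\}^2\ge cn\|\hat f_p-\hat f_{\bar p}\|_{L^2}^2,
$$

and $n\|\hat f_{\bar p}-f_1\|_{L^2}^2\le C\Gamma^2$. Thus (2) implies

$$
nc_{\check p}^2=O_p(\delta_n),\qquad\Gamma_{\check p}^2=O_p(\delta_n).\tag{7}
$$

**Proof of (i).** Lemma 1(i) holds for all lists simultaneously. Applying it to both halves and using (7), the empirical mean squares of $\hat f^{(i)}_{1,\check p}(X_i)-f_1(X_i)$ and of $\hat f_{\check p}(X_i)-f_1(X_i)$ are $o_p(1)$. By (5) and (6),

$$\Big|\frac1n\sum_j\{\hat f^{(i)}_{1,\check p}(X_j)-\hat f_{\check p}(X_j)\}\Big|\le C\sqrt{\kappa/n}\,|e_S(i)|.$$

The same bounds hold in the control arm. It follows that $n^{-1}\sum_i(\hat L_i-L_i)^2\to_p0$. Since $L_i$ is bounded, $n^{-1}\sum_i\hat L_i^2-\sigma_L^2\to_p0$.

On $\mathcal E$ we have $\sum_jP_{ij}(p)^2=P_{ii}(p)\le C\kappa$. The second term of $\hat\sigma^2(\check p)$ is therefore at most $C\kappa n^{-1}\sum_iv_i^2=o_p(1)$ in absolute value.

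**Proof of (ii).** The treated-arm part of $\hat\tau(p)$ is

$$
\frac1n\sum_i\{Y_i(1)+U_ie_{S-i}(i)\}=\frac1n\sum_i\Big\{f_1(X_i)+\frac{T_i}\pi V_i\Big\}+\frac1n\sum_iU_ir_i .
$$

The last sum consists of one term $R_p$ for each half. Take $q=\log(nM)$, so that $q\le\delta_n$, $q\kappa\to0$ and $M^{1/q}\le e$. For fixed $\Lambda\ge1$, the set $\mathcal P_\Lambda=\{p\in\mathcal P:nc_p^2\le\Lambda\delta_n\}$ is nonrandom. On $\mathcal E_I$, Lemma 2 gives

$$
\Big\|\max_{p\in\mathcal P_\Lambda}|R_p|\Big\|_{I,q}\le C\sqrt q\,\big(E_I\Gamma+\sqrt{\Lambda\delta_n}\big).
$$

Since $E_I\Gamma=O_p(\sqrt k)$, the maximum is $O_p(\sqrt{q\delta_n})$. By (7), $\limsup_nP(\check p\notin\mathcal P_\Lambda)\to0$ as $\Lambda\to\infty$. Hence $R_{\check p}=O_p(\sqrt{q\delta_n})$. Combining the two halves and the two arms proves the claim. □

### A.2. Proof of Theorem 2

**Proof of (i).** The penalties in (1) are nonnegative. That of $\bar p$ is $O_p(k/n)$, because $P_{ii}(\bar p)\le C\kappa$ on $\mathcal E$ and $\sum_i\hat e_i^2\le C_0^2n$. Thus $\hat S(\hat p)\le\hat S(\bar p)$ implies (2) with $\delta_n=k+\log n$, whatever the value of $M$.

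Under the condition of Part (i), $\delta_n\log(nM)/n\to0$, since $\log M\le k$. The $L_i$ are bounded and $\sigma_L^2\ge1/C_0$. Theorem 1 and the Lindeberg theorem give the result.

**Proof of (ii).**

*Step 1: construction.* Put

$$b=\min\{\lfloor\log_2M\rfloor,\lfloor k/2\rfloor\},\qquad d=\lfloor k/(2b)\rfloor,\qquad J=bd,\qquad\ell=n/(2J).$$

Then $J\asymp k$, $b\asymp\log M\to\infty$ and $\ell/\log n\to\infty$.

Each unit belongs to stratum $0$ with probability $1/2$, and to each of the strata $1,\dots,J$ with probability $1/(2J)$. Independently, let $\xi$ take the values $-\sqrt2,0,\sqrt2$ with probabilities $1/4,1/2,1/4$, and let $\varepsilon$ be an independent fair sign. For a bounded sequence $\vartheta=\vartheta_n$ chosen below, set

$$
Y(1)=\vartheta\ell^{-1/2}\xi\,1\{\text{stratum}\ne0\}+\xi^2-1+\varepsilon,\qquad Y(0)=\varepsilon .
$$

The $2J\le k$ covariates are the indicators of strata $1,\dots,J$ and their products with $\xi$, which we call slopes. Then $V(1)=\xi^2-1+\varepsilon$ and $V(0)=\varepsilon$. Assumption 2 holds with $C_0=3$ for large $n$.

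Divide the $J$ strata into $b$ groups of size $d$. A candidate list consists of all the indicators and the slopes of any collection of groups. There are $2^b\le M$ candidates, including $\bar p$. Let $p_0$ be the smallest.

All regressions decouple across strata. Within stratum $j$, let $\hat s_t$ and $\bar\xi_t$ be the fitted slope and the mean of $\xi$ in arm $t$, and let $\bar\xi$ be the overall mean. With sums taken over that stratum, adding its slope increases $n\hat\tau$ by

$$
\Delta_j=-\sum_t(1-\pi_t)\sum_iH_i\hat s_t^{(i)}(\xi_i-\bar\xi_t^{(i)}).
$$

It decreases $n\hat S$ by $\hat Q_j=\sum_t\{(n/n_t)E_{tj}-2(n/n_t)^2E_{tj}'\}$, where

$$
E_{tj}=\hat s_t^2\sum_{T_i=t}(\xi_i-\bar\xi_t)^2,\qquad E_{tj}'=\frac{\sum_{T_i=t}\hat e_i^2(\xi_i-\bar\xi)^2}{\sum_i(\xi_i-\bar\xi)^2}.
$$

Apart from ties, a group is selected exactly when the sum of its $\hat Q_j$ is positive. Let $Q_j$ be $\hat Q_j$ with $n/n_t$ replaced by $1/\pi_t$. Undefined slopes, means and ratios are set to zero, which changes nothing on $\mathcal E$.

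*Step 2: one stratum.* The number of units outside stratum $0$ is Binomial$(n,1/2)$. Its probability mass function is at most a constant times that of Poisson$(n/2)$. To see this, condition two independent Poisson$(n/2)$ variables on their sum being $n$ and apply Stirling's formula. So statements of convergence or boundedness in probability about strata $1,\dots,J$ may be proved with iid Poisson$(\ell)$ stratum sizes. Expectations in Steps 2–4 refer to this model, in which the strata are iid.

Since $H_i$ is independent of $\xi_i$ and of the other units, $E\Delta_j=0$.

The variables $\Delta_j,E_{tj},E_{tj}'$ have moments of every order, bounded uniformly in $n$. Indeed, outside an event of probability $O(e^{-c\ell})$, each of the six counts by arm and value of $\xi$ is within a factor of two of its mean. Deleting a unit then changes $\hat s_t$ and $\bar\xi_t$ by $O(1/\ell)$. The variables are consequently bounded by quadratic polynomials in $\ell^{-1/2}$ times sums of bounded centered terms. On the exceptional event they are at most a constant times one plus the stratum size. This is because a fitted slope is a weighted average of pairwise slopes, and so is bounded.

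We have $E[\xi^2V(1)]=1$, $E[\xi^2V(0)]=0$, $E[\xi^2V(1)^2]=2$ and $E[\xi^2V(0)^2]=1$. If $\vartheta_n\to\vartheta$, the central limit theorem gives

$$\Big(\ell^{-1/2}\sum_iH_i\xi_i,\ \sqrt\ell\,\hat s_1,\ \sqrt\ell\,\hat s_0\Big)\to_d(A,B_1,B_0).$$

The limit is Gaussian, with $EA=0$, $B_1\sim N(\vartheta,s^2)$ for $s^2=2/\pi$, and $\mathrm{Cov}(A,B_1)=1/\pi$. The variable $B_0\sim N(0,1/(1-\pi))$ is independent of $(A,B_1)$. Also, uniformly over the units of the stratum,

$$\hat s_t^{(i)}-\hat s_t=-\frac{1\{T_i=t\}\xi_iV_i(t)}{\pi_t\ell}+o_p(1/\ell).$$

With $v=2/\pi+1/(1-\pi)$, it follows that $(\Delta_j,Q_j)$ converges, with all moments, to

$$
\Delta=-(1-\pi)(AB_1-1/\pi)-\pi AB_0,\qquad Q=B_1^2+B_0^2-2v .
$$

In particular $EQ=\vartheta^2-v$. Since $EQ_j$ is continuous in $\vartheta_n$, we may choose $\vartheta_n\to\vartheta=\sqrt v$ so that $EQ_j=0$ exactly for large $n$. Gaussian conditioning gives

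$$
E[\Delta\mid B_0,B_1]=-\frac{1-\pi}\pi\Big\{\frac{B_1(B_1-\vartheta)}{s^2}-1\Big\}.\tag{8}
$$

*Step 3: one group.* Let $\bar\Delta_g$ and $\bar Q_g$ be $d^{-1/2}$ times the sums of $\Delta_j$ and $Q_j$ over group $g$. We claim that

$$
m_n:=-E\big[\bar\Delta_g1\{\bar Q_g>0\}\big]\quad\text{satisfies}\quad0<\liminf m_n\le\limsup m_n<\infty.\tag{9}
$$

The second moment of $\bar\Delta_g$ is bounded, which gives the upper bound and uniform integrability. For the lower bound it suffices to consider subsequences on which $d\to\infty$ or $d$ is constant.

If $d\to\infty$, then $(\bar\Delta_g,\bar Q_g)$ has a centered normal limit. By (8),

$$\mathrm{Cov}(\Delta,Q)=-\frac{2(1-\pi)}{\pi}(\vartheta^2+s^2)<0,$$

so $m_n$ has a positive limit.

If $d$ is constant, let $\varphi$ be the $N(\vartheta\mathbf 1,s^2\mathrm{Id}_d)$ density. Let $\varrho^2=(2vd-\sum_{j\le d}B_{0j}^2)_+$, where the $B_{0j}$ are independent copies of $B_0$. Note that

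$$\{y'(y-\vartheta\mathbf 1)/s^2-d\}\varphi(y)=-\mathrm{div}\{y\varphi(y)\}.$$

Combining (8) with the divergence theorem on $\{|y|>\varrho\}$ gives

$$
m_n\to\frac{1-\pi}{\pi\sqrt d}\,E\Big[\varrho\int_{|y|=\varrho}\varphi(y)\,dS(y)\Big]>0.\tag{10}
$$

For $d=1$ the surface integral is $\varphi(\varrho)+\varphi(-\varrho)$. This proves (9). In both cases the limit law of $\bar Q_g$ is continuous.

*Step 4: summing over groups.* The groups are iid and $b\to\infty$, so

$$b^{-1}\sum_g\bar\Delta_g1\{\bar Q_g>0\}=-m_n+o_p(1).$$

It remains to replace $Q_j$ by $\hat Q_j$. Let $\bar E_g$ be the average of $\sum_t(E_{tj}+E'_{tj})$ over group $g$, and put $\epsilon_n=(d/n)^{1/4}\to0$. In the original model $n/n_t-1/\pi_t=O_p(n^{-1/2})$. With probability tending to one, the selection decision therefore differs from $1\{\bar Q_g>0\}$ only for groups with $|\bar Q_g|\le\epsilon_n\bar E_g$.

The variable $\bar E_g$ has bounded mean, and the subsequential limits of $\bar Q_g$ are continuous. Hence $E[|\bar\Delta_g|1\{|\bar Q_g|\le\epsilon_n\bar E_g\}]\to0$, and these groups contribute $o_p(1)$ to the average. We conclude that

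$$
\sqrt n\{\hat\tau(\hat p)-\hat\tau(p_0)\}=-\{m_n+o_p(1)\}\sqrt{Jb/n}.
$$

Finally, for every candidate $p$,

$$\sum_t\{\mathrm{RSS}_t(p)-\mathrm{RSS}_t(\bar p)\}\le\sum_{t,j}E_{tj}=O_p(k).$$

Theorem 1, applied to the family $\{p_n,\bar p\}$, shows that $\mathcal T(p_n)=\mathcal T(\bar p)+o_p(1)\to_dN(0,1)$ for nonrandom $p_n$, including $p_0$. Theorem 1(i) gives $\hat\sigma(\hat p)-\sigma_L\to_p0$, and $\sigma_L^2\to v$. Since $Jb\asymp k\log M$, Part (ii) follows. The statements about coverage follow from Parts (i) and (ii), applied along subsequences. □

### A.3. Proof of Theorem 3

Let $V_p(t)$ be the population residual from list $p$. In each construction below the dimension is fixed and all variables are bounded. The penalty and the reduction in mean square from fitting are then $O_p(1/n)$, so

$$
\hat S(p)=\sum_t\frac1{n_t}\sum_{T_i=t}V_{p,i}(t)^2+O_p(1/n).\tag{11}
$$

In each construction the two arms have the same population projections. Theorem 1, applied with list $p$ as the full list, therefore gives

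$$
\mathcal T(p)=\frac{\sum_iH_iV_{p,i}(T_i)}{\sqrt{n\,\mathrm{Var}\{HV_p(T)\}}}+o_p(1).\tag{12}
$$

Let $\xi$ and $\varepsilon$ be as in Section A.2, and put $u=\xi^2-1\in\{-1,1\}$.

**Proof of (i).** Choose an inclusion-minimal set $\mathcal J$ of covariates that is contained in no candidate. Such a set exists because $\bar p\notin\mathcal P$. It has at least two elements, say $1$ and $2$, because every covariate appears in some candidate.

Let $X_1=\xi$, and let the other covariates be independent fair signs. For a constant $\lambda>0$, set

$$
Y(t)=(1+\lambda/\sqrt n)^{1/2}X_1+X_2+2\sum_{j\in\mathcal J\setminus\{1,2\}}X_j+(2t-1)u+\varepsilon .
$$

Say that a candidate has type $j\in\{1,2\}$ if $j$ is the only element of $\mathcal J$ that it omits. Both types exist by minimality. By (11), $\hat p$ has one of these types with probability tending to one. Lists of type $j$ share the same residual, whose limit is $X_j+(2t-1)u+\varepsilon$.

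The limiting difference between the squared residuals of types 1 and 2 is

$$g_t=u+2\{(2t-1)u+\varepsilon\}(X_1-X_2).$$

Direct calculation gives $Eg_t=0$ and $Eg_t^2=17$. Each limiting residual has variance $3$. Its covariance with $g_t$ is $3(2t-1)$ for type 1 and $2t-1$ for type 2.

By (11), (12) and the central limit theorem, type 1 is selected in the limit when

$$\zeta<-\lambda',\qquad\lambda'=2\lambda\sqrt{\pi(1-\pi)/17}.$$

Here $\zeta$ is standard normal, and it is jointly normal with the two limiting t-statistics, with correlations $\rho_1=3/\sqrt{51}$ and $\rho_2=1/\sqrt{51}$. Let $\phi$ be the standard normal density, and put $\psi_\rho(x)=P(|\rho x+\sqrt{1-\rho^2}N_0|\le z_{a/2})$. The limiting coverage is

$$
1-a+\int_{-\infty}^{-\lambda'}\{\psi_{\rho_1}(x)-\psi_{\rho_2}(x)\}\phi(x)\,dx .
$$

As $|x|\to\infty$, $\log\psi_\rho(x)\sim-\rho^2x^2/\{2(1-\rho^2)\}$. The integrand is thus negative on the whole range once $\lambda$ is large.

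**Proof of (ii).** Let $\omega_1,\dots,\omega_k$ be $|\xi|$ times independent fair signs, and let $X_j=\sum_{l\ne j}\omega_l$. The $\omega_j$ are orthonormal and the map $\omega\mapsto X$ is invertible, so $\Sigma$ is nonsingular. For $\eta>0$, set

$$
Y(t)=\sum_l\omega_l-\eta(2t-1)u+\eta^2\varepsilon .
$$

Then $\tau=0$, and the residual from list $\{j\}$ is $\omega_j-\eta(2t-1)u+\eta^2\varepsilon$. Since $\omega_j^2=\xi^2$ and $u\omega_j=\omega_j$, its square equals

$$-2\eta\{(2t-1)\omega_j-\eta\varepsilon\omega_j\}$$

plus terms that do not depend on $j$.

By (11) and (12), the selected index converges in law to the almost surely unique maximizer of $N_j-\eta N_j'$, jointly with

$$
\mathcal T(\{j\})\to_d\frac{N_j+\eta\sqrt{1+\eta^2}\,N_0}{\sqrt{1+\eta^2+\eta^4}} .
$$

The $N_j'$ are further independent standard normals. As $\eta\to0$, the maximizer agrees with that of $N_j$ with probability tending to one, and the selected limiting statistic converges to $\max_jN_j$. Taking $\eta$ small proves the claim.

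**Proof of (iii).** Let the $\omega_j$ be iid two-point variables with mean zero, variance one and third moment $\gamma\ne0$. They satisfy $\omega_j^2=1+\gamma\omega_j$. Define $X_j$ as before, and set $Y(1)=Y(0)=\sum_l\omega_l+\eta\varepsilon$. This is a homoskedastic linear model in $X$.

The squared residual from list $\{j\}$ is $\gamma\omega_j+2\eta\varepsilon\omega_j$ plus terms that do not depend on $j$. Write $\bar\omega_{jt}$ for the mean of $\omega_j$ in arm $t$. Letting $n\to\infty$ and then $\eta\to0$ in (11) and (12), the rule minimizes the Gaussian limit of $\sqrt n\,\gamma(\bar\omega_{j1}+\bar\omega_{j0})$, while $\mathcal T(\{j\})$ is the standardized limit of $\bar\omega_{j1}-\bar\omega_{j0}$.

These pairs are independent across $j$. The correlation between the sum and the difference of the arm means is $1-2\pi$. For the treated-arm criterion the sum is replaced by $\bar\omega_{j1}$, and the correlation is $\sqrt{1-\pi}$. Choose $\gamma$ with sign opposite to that of the correlation, or with either sign if it is zero. Regressing the difference on the selection variable gives the stated law. □

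## References

Aronow, P. M. and J. A. Middleton (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. *Journal of Causal Inference* 1, 135–154.

Balzer, L. B., M. J. van der Laan, M. L. Petersen and the SEARCH Collaboration (2016). Adaptive pre-specification in randomized trials with and without pair-matching. *Statistics in Medicine* 35, 4528–4545.

Berk, R., L. Brown, A. Buja, K. Zhang and L. Zhao (2013). Valid post-selection inference. *Annals of Statistics* 41, 802–837.

Boucheron, S., O. Bousquet, G. Lugosi and P. Massart (2005). Moment inequalities for functions of independent random variables. *Annals of Probability* 33, 514–560.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Chiang, H. D., Y. Matsushita and T. Otsu (2025). Regression adjustment in completely randomized experiments with many covariates. arXiv:2302.00469.

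Hoshino, T. and R. Nakano (2026). Valid tests and confidence intervals in difference-in-differences. arXiv:2610.01464.

Leeb, H. and B. M. Pötscher (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21, 21–59.

Lei, L. and P. Ding (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108, 815–828.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. *Annals of Applied Statistics* 7, 295–318.

Lu, X., F. Yang and Y. Wang (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. *Annals of Statistics* 53.

Russo, D. and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *Proceedings of AISTATS*.

Stensrud, M. J. (2026). Sample splitting for valid statistical inference in target trial emulations. arXiv:2604.26471.

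Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statistica Sinica* 25, 1265–1296.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

Van Lancker, K., I. Díaz and S. Vansteelandt (2024). Automated, efficient and model-free inference for randomized clinical trials via data-driven covariate adjustment. arXiv preprint.

Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. *Econometrica* 57, 307–333.

Wu, E. and J. A. Gagnon-Bartsch (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Evaluation Review* 42, 458–488.

Zhao, S., X. Wang, L. Liu and X. Zhang (2024). Covariate adjustment in randomized experiments motivated by higher-order influence functions. arXiv:2411.08491.
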